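\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\BBR}{\mathbb{R}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SB}{\mathcal{B}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\SF}{\mathcal{F}}
\newcommand{\SK}{\mathcal{K}}
\newcommand{\SW}{\mathcal{W}}
\newcommand{\SY}{\mathcal{Y}}
\newcommand{\SZ}{\mathcal{Z}}
\newcommand{\rmT}{\mathrm{T}}
\DeclareMathOperator{\inr}{inr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A Kinetic Plank Theorem and Limits on Obstacle Speed for Safety with Intermittent Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
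\maketitle

\begin{abstract}
We present limits on the obstacle speed $\bar v$ against which a deterministic controller can guarantee safety from intermittent scans, when obstacles can be arbitrarily small. First, we prove a sharp time-dependent extension of Kadets' plank theorem. It implies that if the scanned region is convex and the mean time between scans is $T$, then $\bar vT$ cannot exceed the inradius of that region, whatever the dynamics, memory, or scan schedule. Next, we consider periodic scans with range $\bar r$ and field of view $\theta$. We show that the inradius is the exact limit on $\bar vT$ for avoiding undetected obstacles if and only if $\theta\le 270^\circ$ or $\theta=360^\circ$. In particular, widening the field of view from $180^\circ$ to $270^\circ$ does not raise the limit. For $270^\circ<\theta<360^\circ$, the limit is strictly larger than the inradius, but no sliding window of scans can certify the excess. For $330^\circ\le\theta<360^\circ$, the limit is exactly $\bar r\Lambda/(1+\Lambda)$, where $\Lambda=\sqrt{5+4\sin\theta}$. These results bound how far the speed requirement of time-varying soft-maximum barrier functions can be relaxed.
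\end{abstract}

\section{Introduction}

A robot in an unmapped and dynamic environment must base its safety on perception data that is local and quickly outdated. Techniques for this problem include passive safety with a limited field of view (FOV) \cite{bouraine,mitsch}, reachability-based planning \cite{vaskov}, and control barrier functions (CBFs) \cite{ames} that are constructed online from scans \cite{safari,zarabini}.

Safari and Hoagg \cite{safari} obtain a scan every $T$ time units and merge the latest $N+1$ local CBFs using a time-varying soft maximum, where $N\ge1$. To account for obstacles with speed at most $\bar v$, each scanned region is shrunk by $(N+1)\bar vT$. Thus, the method needs $(N+1)\bar vT$ to be no larger than the inradius of the scanned region. The recent Gaussian-process construction \cite{zarabini} uses a margin of the same form. It is observed in \cite{safari} that the sensor therefore restricts how quickly the environment may change. However, \cite{safari} does not separate the restriction that is due to the method from the restriction that is due to the sensor.

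There are reasons to expect that other methods could do much better. Shrinking a union of scans leaves more than shrinking each scan separately, and set-based tracking of hidden obstacles \cite{tovar,sanchez} exploits this fact over the entire scan history. In addition, a robot might start inside a large region known to be empty, aim each scan at the blind spots of earlier scans, or take scans in bursts. Sufficient conditions on sensing appear in \cite{mitsch,vaskov}, and \cite{falanga} relates range and latency to the top speed of a particular avoidance maneuver. These results do not bound all strategies.

If obstacles have no time to move between scans, then the relevant bound is classical. Extending Bang's solution of the plank problem \cite{bang}, Kadets \cite{kadets} proved that convex sets covering a ball have total inradius at least the radius of the ball. See \cite{balitskiy,ambrus} for generalizations, \cite{bakaev} for recent work on stability, and \cite{verreault} for a survey. These theorems concern sets that are all present at once. In contrast, we need an entire speed-limited path that misses each set at its own time.

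This article has two main contributions. The first is a kinetic plank theorem (Theorem~\ref{thm:plank}), which gives the exact condition on the inradii and the times that guarantees such a path. Kadets' theorem is the case where all times coincide. We use it to bound $\bar v$ for convex scans and arbitrary schedules (Theorem~\ref{thm:budget}).

The second contribution (Theorem~\ref{thm:wide}) addresses periodic scans with FOV between $180^\circ$ and $360^\circ$, where the scanned region is not convex. We show that the inradius remains the limit up to $270^\circ$, and that it is exceeded for every larger FOV below $360^\circ$. We find the exact limit from $330^\circ$ on. Between $270^\circ$ and $330^\circ$, our upper and lower bounds do not match.

To our knowledge, both contributions are new. The impossibility results apply to every deterministic causal controller, provided that there is no lower bound on obstacle size. The matching constructions avoid every obstacle that has not yet been detected. Reacting to detected obstacles is a separate problem; see Remark~\ref{rem:scope}.

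\section{Notation}

Let $n\ge2$, let $\|\cdot\|$ be the Euclidean norm, let $\SB$ be the closed unit ball of $\BBR^n$, and let $e_1,\ldots,e_n$ be the standard basis. Sums of sets are Minkowski sums, and $\cl$ denotes closure.

Let $\SK\subset\BBR^n$ be nonempty and compact. The \textit{inradius} $\inr\SK$ is the largest radius of a closed ball contained in $\SK$. The \textit{support function} is $H_\SK(u)\triangleq\max_{x\in\SK}u^\rmT x$. One compact convex set contains another if and only if its support function is at least as large everywhere.

A \textit{cone with aperture} $\omega$ consists of $0$ and all vectors whose angle with a given axis is at most $\omega/2$. A \textit{sector} with apex $p$, aperture $\omega$, and radius $h\ge0$ is a set $p+(\SW\cap h\SB)$, where $\SW$ is a cone with aperture $\omega$.

\section{Kinetic Plank Theorem}

Suppose that a point with unit speed must be outside a set $\SK_j$ at time $s_j$. If each waiting time $s_j-s_{j-1}$ exceeds $\inr\SK_j$, then the sets can be avoided one at a time. The next result shows that for convex sets, time that is not needed for one set can be saved for later sets without loss.

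\begin{theorem}\label{thm:plank}
Let $\SK_1,\ldots,\SK_m\subset\BBR^n$ be nonempty, compact, and convex, and let $0<s_1\le\cdots\le s_m$. Assume that
\begin{equation}\label{eq:prefix}
\sum_{i=1}^{j}\inr\SK_i<s_j,\qquad j\in\{1,\ldots,m\}.
\end{equation}
Then, for all $z\in\BBR^n$, there exists a $1$-Lipschitz $y\colon[0,s_m]\to\BBR^n$ such that $y(0)=z$ and for all $j$, $y(s_j)\notin\SK_j$.
\end{theorem}

The proof maximizes a quadratic function of unit vectors. This idea is due to Bang \cite{bang} and is applied to convex sets in \cite{kadets,ambrus}. Rescaling rows to obtain a symmetric matrix is part of Ball's argument in \cite{ball}. The new element is the choice of weights \eqref{eq:weights}, which makes the interactions symmetric and also enforces the speed limit.

\begin{proof}
It follows from \eqref{eq:prefix} that there exist $r_i>\inr\SK_i$ such that for all $j$, $c_j\triangleq s_j-\sum_{i\le j}r_i>0$. Define $w_1\triangleq1$ and
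\begin{equation}\label{eq:weights}
w_{j+1}\triangleq\frac{c_j}{c_j+s_{j+1}-s_j}\,w_j,\qquad j\in\{1,\ldots,m-1\}.
\end{equation}
Thus, $w_1\ge\cdots\ge w_m>0$. Since $c_j+s_{j+1}-s_j=c_{j+1}+r_{j+1}$, it follows that $w_{j+1}r_{j+1}=w_jc_j-w_{j+1}c_{j+1}$. Summing yields
\begin{equation}\label{eq:tail}
\sum_{i>j}w_ir_i=w_jc_j-w_mc_m\le w_jc_j.
\end{equation}
For unit vectors $u_1,\ldots,u_m$, define
\begin{align}
y_j&\triangleq z+\frac{1}{w_j}\sum_{i=1}^m\min\{w_i,w_j\}\,r_iu_i\label{eq:yj}\\
&=z+\sum_{i\le j}r_iu_i+\frac1{w_j}\sum_{i>j}w_ir_iu_i.\nonumber
\end{align}

First, we show that every choice of unit vectors respects the speed limit. It follows from \eqref{eq:tail} that $\|y_1-z\|\le r_1+c_1=s_1$. Furthermore,
\begin{equation*}
y_{j+1}-y_j=\Big(\frac1{w_{j+1}}-\frac1{w_j}\Big)\sum_{i>j}w_ir_iu_i,
\end{equation*}
which combined with \eqref{eq:weights} and \eqref{eq:tail} implies
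\begin{equation*}
\|y_{j+1}-y_j\|\le\Big(\frac{w_j}{w_{j+1}}-1\Big)c_j=s_{j+1}-s_j.
\end{equation*}
Hence, the piecewise-linear $y$ with $y(0)=z$ and $y(s_j)=y_j$ is well defined and $1$-Lipschitz.

Next, let the unit vectors $u_1,\ldots,u_m$ maximize the continuous function
\begin{align*}
\Phi&\triangleq\sum_{i<j}\min\{w_i,w_j\}\,r_ir_j\,u_i^\rmT u_j\\
&\qquad+\sum_{j=1}^m w_jr_j\big[u_j^\rmT z-H_{\SK_j}(u_j)\big].
\end{align*}
Fix $j$, and note from \eqref{eq:yj} that $z_j\triangleq y_j-r_ju_j$ does not depend on $u_j$. The terms of $\Phi$ that contain $u_j$ add up to $w_jr_j[u_j^\rmT z_j-H_{\SK_j}(u_j)]$. Therefore,
\begin{equation*}
H_{\SK_j}(u_j)-u_j^\rmT z_j=\mu_j\triangleq\min_{\|u\|=1}\big[H_{\SK_j}(u)-u^\rmT z_j\big].
\end{equation*}
If $\mu_j\ge0$, then $z_j+\mu_j\SB\subseteq\SK_j$. Thus, in all cases, $\mu_j\le\inr\SK_j<r_j$. Hence, $u_j^\rmT y_j-H_{\SK_j}(u_j)=r_j-\mu_j>0$, which implies that $y_j\notin\SK_j$.
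\end{proof}

If $s_1=\cdots=s_m=s$, then Theorem~\ref{thm:plank} states that compact convex sets with total inradius less than $s$ do not cover $z+s\SB$, which is Kadets' theorem in $\BBR^n$. The next result shows that \eqref{eq:prefix} cannot be weakened for any times and positive inradii.

\begin{proposition}\label{prop:sharp}
Let $r_1,\ldots,r_m>0$ and $0<s_1\le\cdots\le s_m$, and assume that $\sum_{i\le j}r_i\ge s_j$ for some $j$. Then, there exist boxes $\SK_i$ with $\inr\SK_i=r_i$ such that every $1$-Lipschitz $y\colon[0,s_m]\to\BBR^n$ with $y(0)=0$ satisfies $y(s_i)\in\SK_i$ for some $i$.
\end{proposition}

\begin{proof}
Define $\sigma_i\triangleq\sum_{l\le i}r_l$, $\sigma_0\triangleq0$, $M\triangleq s_m+\sigma_m$, and
\begin{equation*}
\SK_i\triangleq[2\sigma_{i-1}-s_i,\,2\sigma_i-s_i]\times[-M,M]^{n-1}.
\end{equation*}
Assume for contradiction that $y(s_i)\notin\SK_i$ for all $i$. The function $g(s)\triangleq e_1^\rmT y(s)+s$ is nondecreasing, $g(0)=0$, and $g(s_i)\notin[2\sigma_{i-1},2\sigma_i]$. By induction, $g(s_i)>2\sigma_i$ for all $i$. This contradicts $g(s_j)\le2s_j\le2\sigma_j$.
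\end{proof}

\section{Problem Formulation}

Consider a point robot with continuous position $q\colon[0,\infty)\to\BBR^n$. It takes scans at times $0=t_0\le t_1\le\cdots$, where $t_k\to\infty$. The \textit{footprint} $\SK_k$ is the nonempty compact region that scan $k$ inspects if there is no occlusion. We call $q$ together with the sequence $(t_k,\SK_k)$ a \textit{plan}. Obstacles have speed at most $\bar v>0$, and at $t=0$, the ball $q(0)+d_0\SB$ is known to be free, where $d_0>0$.

\begin{definition}\label{def:hidden}
Let $t>0$. A $\bar v$-Lipschitz path $y\colon[0,t]\to\BBR^n$ is \textit{hidden} if the following hold:
\begin{itemize}
\item[(H1)] $\|y(0)-q(0)\|>d_0$.
\item[(H2)] For all $k$ such that $t_k<t$, $y(t_k)\notin\SK_k$.
\end{itemize}
The plan has a \textit{blind collision} at time $t$ if a hidden path satisfies $y(t)=q(t)$. The plan is \textit{blind safe} if it has no blind collision.
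\end{definition}

To relate plans to feedback control, we make the following assumptions:
\begin{itemize}
\item[(S1)] If no obstacle intersects $\SK_k$ at time $t_k$, then scan $k$ returns the same data as in the empty environment.
\item[(S2)] The control, scan times, and footprints are determined causally and deterministically from the initial state and the scan data, and they generate a plan in the empty environment.
\end{itemize}
These assumptions do not restrict the dynamics, input magnitude, or memory. The next result shows that blind safety is necessary for any safety guarantee.

\begin{proposition}\label{prop:reduction}
Assume (S1) and (S2) are satisfied, and assume that the plan generated in the empty environment has a blind collision at time $t$. Then, there exists an environment in which the robot collides by time $t$ and whose only obstacle is a ball with positive radius and speed at most $\bar v$ that is initially disjoint from $q(0)+d_0\SB$.
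\end{proposition}

\begin{proof}
Let $y$ be hidden with $y(t)=q(t)$. Since (H1) and (H2) involve finitely many compact sets, there exists $a>0$ such that the ball $y(\cdot)+a\SB$ misses each of them at the corresponding time. It follows from (S1), (S2), and induction on $k$ that the robot follows $q$ until it meets this ball, which occurs no later than $t$.
\end{proof}

\begin{remark}\label{rem:scope}
If each scan detects all obstacles in its footprint, then a blind-safe plan cannot lead to a collision before the first detection. Safety after detection can be impossible, for example, if obstacles enclose the robot. However, suppose that there is only one point obstacle and that the robot can command any velocity of magnitude $\bar v$. After detection, the robot can move directly away from the detected position at speed $\bar v$, and the distance never drops below its value at detection. In this case, following a blind-safe plan until detection guarantees safety.
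\end{remark}

A sensor with range $\bar r>0$ and FOV $\theta\in(0,2\pi]$ is modeled by the sector $\SF_\theta$ with apex $0$, axis $e_1$, aperture $\theta$, and radius $\bar r$. Its inradius is $\bar r\rho(\theta)$, where
\begin{equation}\label{eq:rho}
\rho(\theta)\triangleq\begin{cases}
\dfrac{\sin(\theta/2)}{1+\sin(\theta/2)},&\theta\in(0,\pi],\\[1.5ex]
1/2,&\theta\in(\pi,2\pi),\\
1,&\theta=2\pi.
\end{cases}
\end{equation}
A plan is \textit{periodic with FOV} $\theta$ if $t_k=kT$ and $\SK_k=q(kT)+R_k\SF_\theta$, where $T>0$ and each $R_k$ is an arbitrary rotation.

The objective is to determine $\delta_*(\theta)$, which we define as the supremum of $\bar vT/\bar r$ such that for some $d_0>0$, there exists a blind-safe periodic plan with FOV $\theta$. By scaling, $\delta_*$ does not depend on $T$ or $\bar r$.

\section{Speed Limit for Convex Footprints}

We begin with what can be achieved from the scans alone, that is, without (H1).

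\begin{proposition}\label{prop:window}
Let $\theta\in(0,2\pi]$. Then, the following hold:
\begin{enumerate}
\item[(a)] If $\bar vT\le\bar r\rho(\theta)$, then for all $d_0>0$, there exists a blind-safe periodic plan with FOV $\theta$ and constant velocity.
\item[(b)] If $\bar vT>\bar r\rho(\theta)$, then for every periodic plan with FOV $\theta$, every integer $m\ge1$, and every $z\in\BBR^n$, there exists a $\bar v$-Lipschitz $y\colon[0,mT]\to\BBR^n$ that satisfies (H2) and $y(mT)=z$.
\end{enumerate}
\end{proposition}

\begin{proof}
To prove (a), let $o$ be a point on the axis such that $o+\bar r\rho(\theta)\SB\subseteq\SF_\theta$, and let $q(t)=(t/T)o$ and $R_k=I$. Let $t=(k+\tau)T$, where $\tau\in(0,1]$, and let $y$ be hidden on $[0,t]$. Since $\tau\SF_\theta\subseteq\SF_\theta$, it follows that $q(t)+\tau\bar r\rho(\theta)\SB\subseteq\SK_k$. Thus, $\|y(kT)-q(t)\|>\tau\bar r\rho(\theta)\ge\tau\bar vT$, which implies that $y(t)\ne q(t)$.

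To prove (b), note that no footprint contains a ball of radius $\bar vT$. Thus, starting from $y(mT)=z$, we can select $y(kT)\in(y((k+1)T)+\bar vT\SB)\setminus\SK_k$ for $k=m-1,\ldots,0$, and interpolate linearly.
\end{proof}

Part (a) uses only the latest scan and shows that $\delta_*\ge\rho$. Part (b) shows that above the inradius, the scans before time $mT$ do not by themselves certify any position at time $mT$. Hence, no barrier function whose validity rests only on a sliding window of periodic scans can exceed the inradius, regardless of the window length or the composition rule.

Part (b) does not bound $\delta_*$, because its path can violate (H1). Section~\ref{sec:wide} shows that this distinction matters. The following theorem accounts for (H1), and it allows footprints of different shapes at arbitrary times and locations.

\begin{theorem}\label{thm:budget}
Consider a plan with convex footprints, and let $\tau>0$. If there is no blind collision on $(0,\tau]$, then
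\begin{equation}\label{eq:budget}
\bar v\tau\le d_0+\sum_{k\colon t_k<\tau}\inr\SK_k.
\end{equation}
\end{theorem}

\begin{proof}
Define $D(t)\triangleq d_0-\bar vt+\sum_{k\colon t_k<t}\inr\SK_k$, and assume for contradiction that $D(\tau)<0$. Let $t$ be the smallest element of the finite set $\{t_k\colon t_k<\tau\}\cup\{\tau\}$ such that $D(t)<0$. Since $D(0)=d_0$, it follows that $t>0$. Let $t_0,\ldots,t_{m-1}$ be the scan times less than $t$. For all $j\in\{0,\ldots,m-1\}$, $D(t)<0\le D(t_j)$, which implies that
\begin{equation*}
\sum_{k=j}^{m-1}\inr\SK_k\le D(t)-D(t_j)+\bar v(t-t_j)<\bar v(t-t_j).
\end{equation*}
In addition, $D(t)<0$ implies that $d_0+\sum_{k=0}^{m-1}\inr\SK_k<\bar vt$. Thus, \eqref{eq:prefix} is satisfied by the sets
\begin{equation*}
\SK_{m-1},\ \ldots,\ \SK_0,\ q(0)+d_0\SB
\end{equation*}
with the times $\bar v(t-t_{m-1}),\ldots,\bar v(t-t_0),\bar vt$. Let $\tilde y$ be the path given by Theorem~\ref{thm:plank} with $z=q(t)$. Then, $y(t')\triangleq\tilde y(\bar v(t-t'))$ is hidden on $[0,t]$ and $y(t)=q(t)$, which is a contradiction.
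\end{proof}

Theorem~\ref{thm:budget} shows that each convex scan adds at most $\inr\SK_k/\bar v$ to the time for which safety can be guaranteed, no matter how long the footprint is or how it overlaps other footprints.

\begin{corollary}\label{cor:convex}
Consider a blind-safe plan whose footprints are congruent to a convex set $\SK$, and assume that $t_k/k\to T$. Then, $\bar vT\le\inr\SK$. Furthermore, for all $\theta\in(0,\pi]\cup\{2\pi\}$, $\delta_*(\theta)=\rho(\theta)$.
\end{corollary}

\begin{proof}
It follows from \eqref{eq:budget} that $\bar vt_k\le d_0+k\inr\SK$. Dividing by $k$ and letting $k\to\infty$ yields the first statement. The second follows from Proposition~\ref{prop:window}(a) because $\SF_\theta$ is convex for these $\theta$.
\end{proof}

The corollary is not sensitive to obstacle size. If all obstacles are balls of a known radius $a$, then applying it to the footprints $\SK_k+a\SB$ and the clearance $d_0+a$ shows that $\bar vT\le\inr\SK+a$ is necessary for safety. In contrast, the next example shows that without convexity, the corollary fails by an arbitrarily large factor.

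\begin{example}
Let $n=2$ and $\ell\ge2$, and let $\SK$ be the union of $\ell$ equally spaced sectors with apex $0$, radius $\bar r$, and aperture $\pi/\ell$. Then, $\inr\SK\le\pi\bar r/(2\ell)$. At each time $0,2T,4T,\ldots$, a stationary robot takes two scans that differ by a rotation of $\pi/\ell$. Each pair covers $\bar r\SB$. Thus, $t_k/k\to T$, and the plan is blind safe for $\bar vT=\bar r/2\ge(\ell/\pi)\inr\SK$.
\end{example}

\section{Speed Limit for a Wide Field of View}\label{sec:wide}

This section considers $\theta\in(\pi,2\pi)$, where the footprint is a ball with a blind cone of aperture $2\pi-\theta$ removed. Define
\begin{gather}
\omega\triangleq\min\{2\pi-\theta,\pi/2\},\qquad\Lambda\triangleq\sqrt{5-4\sin\omega},\label{eq:Lambda}\\
\Lambda_0\triangleq\sqrt{1+4\cos^2\omega\,(1-\sin\omega)^2}.\label{eq:Lambda0}
\end{gather}
The main result of this section is as follows.

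\begin{theorem}\label{thm:wide}
Let $n\ge2$ and $\theta\in(\pi,2\pi)$. Then, the following hold:
\begin{enumerate}
\item[(a)] If $\theta\le3\pi/2$, then $\delta_*(\theta)=1/2$.
\item[(b)] If $\theta>3\pi/2$, then
\begin{equation*}
\frac12<\frac{\Lambda_0}{1+\Lambda_0}\le\delta_*(\theta)\le\frac{\Lambda}{1+\Lambda}.
\end{equation*}
\item[(c)] If $\theta\ge11\pi/6$, then $\delta_*(\theta)=\Lambda/(1+\Lambda)$.
\end{enumerate}
\end{theorem}

Together, Corollary~\ref{cor:convex} and Theorem~\ref{thm:wide} show that $\delta_*(\theta)>\rho(\theta)$ if and only if $3\pi/2<\theta<2\pi$. They also show that $\delta_*$ is discontinuous at $2\pi$. Specifically, $\delta_*(\theta)\to(5-\sqrt5)/4\approx0.691$ as $\theta\uparrow2\pi$, whereas $\delta_*(2\pi)=1$.

The next two subsections prove the upper and lower bounds. Without loss of generality, we let $\bar r=1$ in the rest of this section.

\subsection{Upper Bound}

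We work backward in time from the robot's position and track a sector of positions from which an undetected obstacle could reach it. The next lemma controls how much of this sector one scan can eliminate. It is proved in the appendix.

\begin{lemma}\label{lem:sector}
Let $\omega\in(0,\pi/2]$, and let $\SA\subseteq\SB$ be a sector with aperture $\omega$, radius $h\ge0$, and arbitrary apex and axis. Then, $h\SB\subseteq\SA+\Lambda\SB$.
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $\theta\in(\pi,2\pi)$, $\delta_0\triangleq\Lambda/(1+\Lambda)$, and $\varepsilon>0$, and assume that $\bar vT>\delta_0+\varepsilon$. Then, every periodic plan with FOV $\theta$ has a blind collision at time $mT$, where $m\triangleq\lceil1/\varepsilon\rceil+\lceil d_0/\varepsilon\rceil$.
\end{proposition}

\begin{proof}
Define $\delta\triangleq\delta_0+\varepsilon$, and note that $\delta_0\ge1/2$. Define $\SZ_k\triangleq\cl(\BBR^n\setminus\SK_k)$, $\SY_0\triangleq\{q(mT)\}$, and
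\begin{equation}\label{eq:Y}
\SY_j\triangleq(\SY_{j-1}+\delta\SB)\cap\SZ_{m-j},\qquad j\in\{1,\ldots,m\}.
\end{equation}
In this proof, all sectors have aperture $\omega$ and are thus convex. We show the following:
\begin{enumerate}
\item[(i)] If $\SY_{j-1}$ contains a sector with radius $h$, then $\SY_j$ contains a sector with radius $h+\varepsilon$ or two points at distance at least $1$.
\item[(ii)] If $\SY_{j-1}$ contains two points at distance $L\ge1$, then $\SY_j$ contains two points at distance at least $L+2\varepsilon$.
\end{enumerate}
Fix $j$, and place the origin at $q((m-j)T)$. Then, $\SZ_{m-j}$ contains $\{x\colon\|x\|\ge1\}$ and a cone $\SW$ with aperture $\omega$. In particular, $0\in\SZ_{m-j}$.

To prove (i), let $\SA\subseteq\SY_{j-1}$ be the sector, and consider three cases. First, assume that $\SA\subseteq(1-\delta_0)\SB$. Since $\Lambda(1-\delta_0)=\delta_0$, Lemma~\ref{lem:sector} scaled by $1-\delta_0$ implies that $h\SB\subseteq\SA+\delta_0\SB$. Thus, $\SY_j$ contains the sector $\SW\cap(h+\varepsilon)\SB$.

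Second, assume that $\dist(0,\SA)\le\delta$ and that there exists $p\in\SA$ with $\|p\|>1-\delta_0$. Then, $\SY_j$ contains $0$ and $p+\delta p/\|p\|$, whose distance exceeds $1$.

Third, assume that $\dist(0,\SA)>\delta$. Since $\SA$ is compact and convex, there exists a unit vector $u$ such that $u^\rmT x>\delta$ on $\SA$. Hence, $u^\rmT x>2\delta_0\ge1$ on $\SA+\varepsilon\SB+\delta_0u$, which implies that this set is contained in $\SY_j$. Since $\SA+\varepsilon\SB$ contains a sector with radius $h+\varepsilon$, this confirms (i).

To prove (ii), move each of the two points by $\varepsilon$ directly away from the other to obtain $p,p'$ with $\|p-p'\|=L+2\varepsilon>1$. Define
\begin{equation*}
F(x)\triangleq\begin{cases}0,&\|x\|<1/2,\\x+x/(2\|x\|),&\|x\|\ge1/2.\end{cases}
\end{equation*}
Since $F(x)\in\SZ_{m-j}$ and $\|F(x)-x\|\le1/2\le\delta_0$, it follows that $F(p),F(p')\in\SY_j$. At least one of the points, say $p$, has norm at least $1/2$. If $\|p'\|<1/2$, then
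\begin{equation*}
\|F(p)-F(p')\|=\|p\|+1/2\ge\|p-p'\|.
\end{equation*}
If $\|p'\|\ge1/2$, then $\|F(p)-F(p')\|\ge\|p-p'\|$ because $(p-p')^\rmT(p/\|p\|-p'/\|p'\|)\ge0$. This confirms (ii).

The set $\SY_0$ is a sector with radius $0$, and a sector with radius at least $1$ contains two points at distance $1$. Thus, (i) and (ii) imply that $\SY_{\lceil1/\varepsilon\rceil}$ contains two points at distance at least $1$. Then, (ii) implies that $\SY_m$ contains two points at distance greater than $2d_0$. One of them, denoted by $y_m$, is outside $q(0)+d_0\SB$.

It follows from \eqref{eq:Y} that there exist $y_j\in\SY_j$ for $j<m$ such that $\|y_{j+1}-y_j\|\le\delta<\bar vT$. Since $y_j\in\SZ_{m-j}$ for $j\ge1$, arbitrarily small perturbations of $y_1,\ldots,y_m$ yield $y_j\notin\SK_{m-j}$, while preserving $\|y_{j+1}-y_j\|<\bar vT$ and $\|y_m-q(0)\|>d_0$. The piecewise-linear path with $y((m-j)T)=y_j$ is hidden and ends at $q(mT)$.
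\end{proof}

\subsection{Plans That Exceed the Inradius}

Let $\theta>3\pi/2$, which implies that $\omega=2\pi-\theta<\pi/2$. The idea is to keep the tip of the blind cone inside a region that is already known to be free. The scan and this region together must then certify the tip of the next blind cone.

Define $e(\phi)\triangleq(\cos\phi)e_1+(\sin\phi)e_2$, let $\SW$ be the cone with axis $e(\omega/2)$ and aperture $\omega$, and define
\begin{equation}\label{eq:D}
\SD\triangleq\{x\in\SW\colon e(\omega)^\rmT x\le1\}.
\end{equation}
If $n=2$, then $\SD$ is a right triangle. Note that $e_2^\rmT x\ge0$ on $\SW$. We say that $\lambda>1$ is \textit{admissible} if there exist $h>0$ and $p\in\BBR^n$ such that
\begin{equation}\label{eq:adm}
p+h\SD\subseteq\SB,\qquad\lambda=h+e_2^\rmT p.
\end{equation}
The next lemma is proved in the appendix, which gives $h$ and $p$ in closed form.

\begin{lemma}\label{lem:fit}
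If $\omega\in(0,\pi/2)$, then $\Lambda_0$ is admissible. If $\omega\in(0,\pi/6]$, then $\Lambda$ is admissible.
\end{lemma}

\begin{proposition}\label{prop:lower}
Let $\theta\in(3\pi/2,2\pi)$, let $\lambda$ be admissible, and assume that $d_0\ge1$ and $\bar vT\le\lambda/(1+\lambda)$. Then, there exists a blind-safe periodic plan with FOV $\theta$ in which the robot travels at most $1/(1+\lambda)$ per period.
\end{proposition}

\begin{proof}
Define $s\triangleq1/(1+\lambda)$ and $\delta\triangleq\lambda s=1-s$, and note that $s<1/2<\delta$. Let $\SF$ be a rotation of $\SF_\theta$ whose blind cone is $\SW$, so that $\SB\setminus\SW\subseteq\SF$. Let $R$ be a rotation such that $Re_2=-e(\omega)$, and define
\begin{equation*}
\SE\triangleq sh\SD,\qquad G(x)\triangleq R(x+sp).
\end{equation*}
For all $x\in\SE$, \eqref{eq:adm} implies that $\|G(x)\|\le s$, and
\begin{equation*}
e(\omega)^\rmT G(x)=-e_2^\rmT(x+sp)\le-se_2^\rmT p=sh-\delta.
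\end{equation*}
Thus, every $x\in G(\SE)+\delta\SB$ satisfies $\|x\|\le1$ and $e(\omega)^\rmT x\le sh$. Such a point is in $\SE$ if it is in $\SW$, and it is in $\SF$ otherwise. Hence,
\begin{equation}\label{eq:renew}
G(\SE)+\delta\SB\subseteq\SE\cup\SF.
\end{equation}

Let $\SK_k=G^k(\SF)$ and $q(kT)=G^k(0)$, and let $q$ be linear between scans. Since $G$ is a rigid motion and $0\in\SE$, this plan is periodic with FOV $\theta$, and the robot travels $\|G(0)\|\le s$ per period.

Let $t=(m+\tau)T$, where $m\ge0$ is an integer and $\tau\in(0,1]$, and let $y$ be hidden on $[0,t]$. Since $\SE$ contains $0$ and has diameter at most $2s<d_0$, (H1) implies that $y(0)\notin\SE$. If $k\le m$ and $y(kT)\notin G^k(\SE)$, then (H2) and \eqref{eq:renew} imply that
\begin{equation}\label{eq:far}
\dist\big(y(kT),G^{k+1}(\SE)\big)>\delta.
\end{equation}
If, in addition, $k<m$, then \eqref{eq:far} and $\bar vT\le\delta$ imply that $y((k+1)T)\notin G^{k+1}(\SE)$. By induction, \eqref{eq:far} holds for $k=m$. Since $q((m+1)T)\in G^{m+1}(\SE)$, it follows that
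\begin{equation}\label{eq:clear}
\|y(t)-q(t)\|>\delta-\tau\bar vT-(1-\tau)s\ge0.
\end{equation}
Thus, the plan is blind safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Proposition~\ref{prop:upper} implies that $\delta_*(\theta)\le\Lambda/(1+\Lambda)$. If $\theta\le3\pi/2$, then $\Lambda=1$, and Proposition~\ref{prop:window}(a) confirms (a). If $\theta>3\pi/2$, then $\Lambda_0>1$, and Lemma~\ref{lem:fit} and Proposition~\ref{prop:lower} confirm (b) and (c).
\end{proof}

The certificate in Proposition~\ref{prop:lower} stores only one convex set $G^k(\SE)$. However, the fact that this set is free depends on the initial clearance, and Proposition~\ref{prop:window}(b) shows that for $\bar vT>1/2$, this dependence never fades. Thus, a recursion with one stored set certifies speeds that no sliding window can.

\section{Application to a Ground Robot}

Consider the ground robot in \cite{safari}, whose inputs are unconstrained acceleration and turning rate, with $\bar r=5$~m and $T=0.2$~s. Assumption (A1) of \cite{safari} requires each local set to stay safe for $(N+1)T$ time units. If that set is obtained from one scan, then the disk of radius $(N+1)\bar vT$ about each of its positions must lie in the footprint. Hence, the set is nonempty only if
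\begin{equation}\label{eq:source}
\bar v\le\frac{\bar r\rho(\theta)}{(N+1)T}.
\end{equation}
Corollary~\ref{cor:convex} and Theorem~\ref{thm:wide} show that if $\theta\le270^\circ$ or $\theta=360^\circ$, then the limit for blind safety is exactly $N+1$ times the right-hand side of \eqref{eq:source}. For every other FOV, the factor is greater than $N+1$ and less than $(N+1)(5-\sqrt5)/2$. Thus, relative to $N=1$, no deterministic method with the same periodic sensor can relax \eqref{eq:source} by more than a factor of $2$ in the first case, or $5-\sqrt5\approx2.76$ in the second. Table~\ref{tab:speed} gives numerical values.

\begin{table}[ht]
\centering
\caption{Obstacle speeds in m/s for $\bar r=5$ m and $T=0.2$ s.}
\label{tab:speed}
\begin{tabular}{|c|c|c|c|}
\hline
FOV & \eqref{eq:source} with $N=1$ & $\bar r\rho/T$ & $\bar r\delta_*/T$\\
\hline
$120^\circ$ & 5.80 & 11.60 & 11.60\\
$180^\circ$ to $270^\circ$ & 6.25 & 12.50 & 12.50\\
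$300^\circ$ & 6.25 & 12.50 & in $[12.55,13.84]$\\
$330^\circ$ & 6.25 & 12.50 & 15.85\\
$355^\circ$ & 6.25 & 12.50 & 17.08\\
$360^\circ$ & 12.50 & 25.00 & 25.00\\
\hline
\end{tabular}
\end{table}

The next example describes an optimal plan for $330^\circ$ FOV.

\begin{example}\label{ex:triangle}
Let $n=2$ and $\theta=11\pi/6$. Then, $\Lambda=\sqrt3$, and \eqref{eq:adm} is satisfied with $h=\sqrt3$ and $p=-e_1$. The map $G$ is a rotation by $120^\circ$. Thus, the robot travels around an equilateral triangle with side $\bar r/(1+\sqrt3)\approx0.366\bar r$ and scans at each vertex. The blind wedge lies outside the triangle, and one of its edges points at the previous vertex. If $d_0\ge\bar r$, then this plan is blind safe for $\bar vT\le(3-\sqrt3)\bar r/2\approx0.634\bar r$. At this limit, the obstacles are $\sqrt3$ times as fast as the robot.
\end{example}

The plan in Proposition~\ref{prop:window}(a) has constant velocity along the sensor axis, so it is a trajectory of the ground robot. The plan in Proposition~\ref{prop:lower} has corners. However, if its speed bound is strict, then \eqref{eq:clear} gives a uniform positive clearance. Hence, every sufficiently close path with the same scan poses is also blind safe. Since its inputs are unconstrained, the ground robot can follow such a path by stopping briefly at each vertex to turn and scan.

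\section{Concluding Remarks}

This article bounds the obstacle speed against which safety can be guaranteed from intermittent scans. For convex footprints, the kinetic plank theorem yields \eqref{eq:budget}, which holds for every schedule and any amount of memory. For periodic scans with FOV at most $270^\circ$ or equal to $360^\circ$, the latest scan alone attains the limit for avoiding undetected obstacles. For the remaining FOVs, the limit is higher, and reaching it requires information that a sliding window discards.

Two questions remain open. The first is the exact value of $\delta_*$ between $270^\circ$ and $330^\circ$. The second is whether aperiodic scans with the same mean period raise the limit for FOV between $180^\circ$ and $360^\circ$. For those schedules, applying Corollary~\ref{cor:convex} to the balls that contain the footprints gives only $\bar vT\le\bar r$.

\appendices
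\section{Proofs of Lemmas~\ref{lem:sector} and~\ref{lem:fit}}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
Let $\nu$ be a unit vector, and define $\mu\triangleq\min_{x\in\SA}\nu^\rmT x$. Since $\SA$ is convex and $H_{\SA+\Lambda\SB}(-\nu)=\Lambda-\mu$, it suffices to show that $h+\mu\le\Lambda$.

First, we find a point $p$, a unit vector $u$, and $a,b\in[0,1]$ such that $p,p+hu\in\SA$ and
\begin{equation}\label{eq:ab}
a=\nu^\rmT u,\qquad a+b\ge\sin\omega,\qquad\mu\le\nu^\rmT p-hb.
\end{equation}
Call $\arcsin(\nu^\rmT u)$ the elevation of a unit vector $u$, and let $\phi_0$ be the elevation of the axis of $\SA$. The elevations of the directions of $\SA$ form the interval
\begin{equation*}
[\phi_0-\omega/2,\phi_0+\omega/2]\cap[-\pi/2,\pi/2].
\end{equation*}
If $|\phi_0|\le\omega/2$, then this interval is $[-\phi_2,\phi_1]$, where $\phi_1,\phi_2\ge0$ and $\phi_1+\phi_2=\omega$. In this case, \eqref{eq:ab} holds with $p$ the apex, $u$ a direction with elevation $\phi_1$, $a=\sin\phi_1$, and $b=\sin\phi_2$. If $|\phi_0|>\omega/2$, then some direction of $\SA$ has elevation of magnitude at least $\omega$. In this case, let $p$ and $p+hu$ be the endpoints of the corresponding radial segment, ordered so that $\nu^\rmT u\ge0$. Then, \eqref{eq:ab} holds with $b=0$.

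Next, write $p=\xi u+p_\perp$, where $u^\rmT p_\perp=0$, and define $\ell\triangleq\sqrt{1-\|p_\perp\|^2}$ and $c\triangleq1-b\in[0,1]$. Since $p,p+hu\in\SB$, it follows that $|\xi|\le\ell$ and $|\xi+h|\le\ell$. Thus, \eqref{eq:ab} and the Cauchy--Schwarz inequality imply that
\begin{align*}
h+\mu&\le ch+a\xi+\sqrt{1-a^2}\,\|p_\perp\|\\
&=c(\xi+h)+(a-c)\xi+\sqrt{1-a^2}\,\|p_\perp\|\\
&\le(c+|a-c|)\ell+\sqrt{1-a^2}\,\|p_\perp\|\\
&\le\sqrt{(c+|a-c|)^2+1-a^2}.
\end{align*}
If $a\ge c$, then the last expression is $1\le\Lambda$. If $a<c$, then its square is
\begin{equation*}
1+4c(c-a)\le1+4(1-a-b)\le5-4\sin\omega.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
First, we show that for all $\beta\in[\omega,\pi/2)$,
\begin{equation}\label{eq:thales}
(2\cos\beta)\SD-e(\omega-\beta)\subseteq\SB.
\end{equation}
Define $u\triangleq e(\omega-\beta/2)$ and $u'\triangleq e(\omega-\beta/2+\pi/2)$, and let $x\in\SD$. The angle between $u$ and the axis of $\SW$ is $(\beta-\omega)/2$. Thus, $x$ lies in the cone with axis $u$ and aperture $\beta$, which implies that $u^\rmT x\ge\|x\|\cos\frac\beta2$ and $|u'^\rmT x|\le\|x\|\sin\frac\beta2$. Since $e(\omega)$ and $e(\omega-\beta)$ are equal to $(\cos\frac\beta2)u\pm(\sin\frac\beta2)u'$, both have nonnegative inner product with $x$, and
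\begin{align*}
&\big[e(\omega)^\rmT x\big]\big[e(\omega-\beta)^\rmT x\big]\\
&\qquad=(u^\rmT x)^2\cos^2\tfrac\beta2-(u'^\rmT x)^2\sin^2\tfrac\beta2\\
&\qquad\ge\|x\|^2\big(\cos^4\tfrac\beta2-\sin^4\tfrac\beta2\big)=\|x\|^2\cos\beta.
\end{align*}
Since $e(\omega)^\rmT x\le1$, it follows that $\|x\|^2\cos\beta\le e(\omega-\beta)^\rmT x$. Hence, $\|(2\cos\beta)x-e(\omega-\beta)\|^2\le1$, which confirms \eqref{eq:thales}.

To show that $\Lambda$ is admissible for $\omega\le\pi/6$, define $\beta\in(0,\pi/2)$ by
\begin{equation*}
\cos\beta=\frac{2-\sin\omega}{\Lambda},\qquad\sin\beta=\frac{\cos\omega}{\Lambda}.
\end{equation*}
Then, $\sin(\beta-\omega)=(1-2\sin\omega)/\Lambda\ge0$, which implies that $\beta\ge\omega$. Let $h=2\cos\beta$ and $p=-e(\omega-\beta)$. It follows from \eqref{eq:thales} that $p+h\SD\subseteq\SB$, and
\begin{equation*}
h+e_2^\rmT p=2\cos\beta+\sin(\beta-\omega)=\frac{5-4\sin\omega}{\Lambda}=\Lambda.
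\end{equation*}

To show that $\Lambda_0$ is admissible, note that $e(\omega-\pi/2)^\rmT x\ge0$ on $\SW$ and $e_2=(\sin\omega)e(\omega)-(\cos\omega)e(\omega-\pi/2)$. Thus,
\begin{equation}\label{eq:height}
0\le e_2^\rmT x\le\sin\omega,\qquad x\in\SD.
\end{equation}
Define $c\triangleq2\cos\omega\,(1-\sin\omega)>0$, so that $\Lambda_0^2=1+c^2$, and define
\begin{equation*}
\sigma\triangleq\frac{c}{\Lambda_0},\qquad\mu\triangleq\frac{1-c\sin2\omega}{\Lambda_0}.
\end{equation*}
Since $c\sin2\omega=4\sin\omega\,(1-\sin\omega)\cos^2\omega\le1$, it follows that $\mu\ge0$. Let $h=2\sigma\cos\omega$ and $p=\mu e_2-\sigma e_1$. It follows from \eqref{eq:thales} with $\beta=\omega$ and \eqref{eq:height} that each point of $p+h\SD$ has the form $\mu e_2+x$, where $\|x\|\le\sigma$ and $0\le e_2^\rmT x\le\sigma\sin2\omega$. Hence,
\begin{equation*}
\|\mu e_2+x\|^2\le\sigma^2+(\mu+\sigma\sin2\omega)^2=\frac{c^2+1}{\Lambda_0^2}=1.
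\end{equation*}
Finally, $h+e_2^\rmT p=(2c\cos\omega+1-c\sin2\omega)/\Lambda_0=(1+c^2)/\Lambda_0=\Lambda_0$.
\end{proof}

\end{document}
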